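# The Price of Anarchy of Large Heterogeneous Networks with Monetary Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the network formation game that Meirom, Mannor and Orda proposed for the Internet's Autonomous Systems, with monetary transfers and without reliability constraints. They bound its price of anarchy in large networks by $3/2$. We determine how far this bound can be improved. We consider $n\to\infty$ minor players, assume that their link cost $c_B$ and the total importance of the major players are $o(n)$, and exclude the parameters that force all major–minor links.

For every fixed $c_B>1$ we compute the exact limit superior of the price of anarchy, which is below $3/2$. If $c_B\to\infty$ and $c_B=o(\sqrt n)$, the price of anarchy tends to $3/2$. If a major player's importance $A$ and link cost $c_A$ satisfy $c_A+1\le A\le c_B/2$, the bound fails once $c_B$ is of order $\sqrt n$, and for $c_B\gg\sqrt n$ some equilibria cost asymptotically at least twice the optimum. The factor $2$ is exact when the major players' total importance is much larger than $c_B$.

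## I. Introduction

No single authority designs the Internet. Its Autonomous Systems (ASs) negotiate connections in pairs, and one side often pays the other. It is natural to ask how much efficiency such bargaining can lose.

Network formation games make this question precise. In the game of Fabrikant et al. [1], a player pays for its links and for its distances to the other players. The *price of anarchy* compares the worst equilibrium with the social optimum. When links are bought unilaterally, it tends to one for a fixed non-integer link cost above two, but not for an integer cost [2]. A recent preprint shows that it is unbounded over all link costs [3]. When both ends must consent and pay [4], it grows like the square root of the link cost, for costs up to the number of players [5]. Various forms of cooperation reduce it considerably [6], [7].

Meirom, Mannor and Orda [8], [9] introduced a bilateral game with major and minor players, who may compensate one another for a link. They conclude that, with enough major players, transfers keep the price of anarchy at $3/2$ or less, whatever the other parameters. Their estimate attaches every minor player directly to the major players' clique, and charges one link per minor player. Equilibria need not have either property. To our knowledge, the true constant was not known, even for identical players.

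We work in a large network limit (Definition 3), where the $n$ minor players dominate the social cost and major–minor links are not forced. Our contributions are the following.

- **Fixed link costs.** We find the exact limit superior of the price of anarchy for every fixed minor link cost $c_B>1$ (Theorem 9). It equals $3/2-3/(8c_B)+O(c_B^{-2})$ for large $c_B$.
- **Moderate link costs.** We prove the asymptotic bound $3/2$ for all $c_B=o(\sqrt n)$. It is attained whenever $c_B\to\infty$ in this range (Theorem 8).
- **High link costs.** If $c_A+1\le A\le c_B/2$, the bound $3/2$ holds *only* for $c_B=o(\sqrt n)$. For $c_B\gg\sqrt n$ the price of anarchy is at least $2-o(1)$. It tends to $2$ if the major players' total importance is much larger than $c_B$ (Corollary 14).

Except for the last upper bound, these results also cover the bilateral game with transfers and identical players.

We use several known ideas. Counting neighborhoods and charging the links outside a shortest-path tree are standard [2], [5], [10]. Example 5 adapts a unilateral equilibrium from [10], [2]. The case $c_B<2$ rests on Füredi's theorem on diameter-2-critical graphs [11], recently extended to all orders by Das and Fox [12]. Our main construction is wired like the dragonfly topology [13].

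Section II presents the model. Section III contains the bounds and constructions, and Section IV concludes. The appendix proves a counting lemma.

## II. Model

### A. Basic model

Following [8], there is a set $T_A$ of *major* (type-A) players and a set $T_B$ of *minor* (type-B) players. Put $n=|T_B|$ and $N=n+|T_A|$. A major player has weight $w_i=A$ and link cost $c_i=c_A$. A minor player has $w_i=1$ and $c_i=c_B$. As in [8], we assume $1<c_A<A$ and $c_A\le c_B$. A network is a set $E$ of links, and $d(i,j)$ is the hop distance in it.

**Definition 1.** The cost of player $i$ is
$$C(i)=c_i\deg(i)+\sum_j w_j\,d(i,j).$$
The *social cost* is $\mathcal S=\sum_i C(i)$, and its minimum is $\mathcal S_{optimal}$.

### B. Utility transfer

With transfers, two players add or remove a link when this strictly lowers the sum of their costs [8]. The resulting equilibrium notion is pairwise stability with transfers [14].

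**Definition 2.** The *price* of a link $ij$ is $c_i+c_j$. Its *value* is the amount by which $\sum_x w_x\,(d(i,x)+d(j,x))$ is larger without the link than with it. A connected network is *stable* if every present link has value at least its price, and every absent link has value at most its price. The *price of anarchy*, $PoA$, is the maximum of $\mathcal S/\mathcal S_{optimal}$ over stable networks.

A link between a major and a minor player always has value at least $A+1$. Denote the rest of its price by
$$\kappa=c_A+c_B-A-1 .$$
If $\kappa<0$, all such links are forced. We assume $\kappa\ge0$ throughout. Note that $\kappa<c_B-1$. We allow $T_A=\emptyset$, in which case $A$ and $c_A$ play no role and may be chosen freely.

Weights are at least $1$ and prices are at most $2c_B$. Hence any two players $i,x$ in a stable network satisfy
$$\bigl|\{j:\ d(i,j)>1+d(x,j)\}\bigr|\le 2c_B. \tag{1}$$

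The networks we construct have diameter at most three, and their major players are within two hops of everyone. In such a network an absent link $ij$ has value
$$(w_i+w_j)\,(d(i,j)-1)+f(i,j)+f(j,i), \tag{2}$$
where $f(i,j)$ is the number of neighbors of $j$ at distance three from $i$.

**Definition 3.** The *large network limit* refers to any sequence of games satisfying the above assumptions, with
$$n\to\infty,\qquad A|T_A|=o(n),\qquad c_B=o(n).$$
The *core is strong* if, in addition, $c_B=o(A|T_A|)$.

All asymptotic statements refer to this limit. If distances are bounded, the distance terms involving a major player sum to $O(A|T_A|N)=o(n^2)$. A star therefore costs $(2+o(1))n^2$. In any network, each unordered pair of minor players contributes at least $\min\{4,\,2+2c_B\}=4$. Thus
$$\mathcal S_{optimal}=(2+o(1))\,n^2. \tag{3}$$

## III. Static analysis

We first examine the role of the major players (Section III-A), and bound link expenses in terms of distances (Section III-B). We then evaluate the price of anarchy for $c_B=o(\sqrt n)$ (Section III-C) and for higher costs (Section III-D).

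### A. The type-A clique

The major players form a clique, as observed in [8]. A strong core also keeps most minor players close to it.

**Lemma 4.** *In a stable network the major players form a clique. If the core is strong and $n$ is large, some major player is within three hops of all players, and within two hops of all but $o(n)$ of them.*

*Proof.* A link between major players has value at least $2A>2c_A$.

Suppose a minor player has $p>0$ major players at distance three or more. A link to one of them brings all of them within two hops, so $Ap\le2c_B$. With a strong core, this gives $p=o(|T_A|)$ uniformly over the minor players. Each minor player is thus within two hops of some major player, and within three hops of all of them. Averaging over $T_A$ completes the proof. ∎

Being close to the clique does not require a link to it, however many major players there are.

**Example 5.** Let $c_B\ge2$. Partition the minor players into stars, each consisting of a *hub* and between $c_B-1$ and $2c_B-2$ *leaves*. Join the hubs and the major players into one clique.

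This network is stable. Leaf links are bridges, and major–major links have value at least $2A$. A hub–hub link has value at least $2+2(c_B-1)=2c_B$. A hub–major link has value at least $A+1+(c_B-1)>c_A+c_B$.

Every absent link has a leaf at one end. By (2), its value is $A+1\le c_A+c_B$ if the other end is a major player. It is at most $2+(2c_B-2)$ if the other end is a hub, and at most $4\le 2c_B$ if it is a leaf.

### B. Equilibria's properties

A link survives only if its removal lengthens enough routes. We can therefore bound the social cost by the distances that remain after a removal.

Fix a set $F\subseteq E$ of *exempt* links. Let $d_F(i,j)$ be the largest distance from $i$ to $j$ obtainable by removing at most one link that is incident to $i$ and is not in $F$.

**Lemma 6.** *Let $E$ be stable with diameter at most six, and let $F$ contain a BFS spanning tree. Then $d_F\le12$, and the following hold.*

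*a) For any set $Y$ of players, the total price of the links outside $F$ with both ends in $Y$ is at most*
$$\sum_{i\in Y}\sum_j w_j\,\bigl(d_F(i,j)-d(i,j)\bigr).$$

*b) $\mathcal S\le\sum_{i,j\in T_B}d_F(i,j)+2c_B|F|+o(n^2)$.*

*c) Only $O(n^{3/2})$ adjacent pairs have $d_F(i,j)\ge4$.*

*Proof.* No link of the tree is removed, so $d_F\le12$.

a) The price of each link is at most its value. For given $i$ and $j$, at most one link at $i$ increases $d(i,j)$ when removed, since that link must begin every shortest path from $i$ to $j$. Summing the values gives the bound.

b) Apply (a) to the set of all players. Then add the distance costs and the price of $F$.

c) The link $ij$ of such a pair lies on no 4-cycle. These links form a graph without 4-cycles, which has $O(N^{3/2})$ links [15]. ∎

For moderate link costs, almost all pairs remain within three hops even after a removal.

**Lemma 7.** *Let $c_B=o(\sqrt n)$. For large $n$, every stable network has diameter at most five. It has a set $F$ of $O(c_Bn)$ links, containing a BFS spanning tree, such that $d_F(i,j)\le3$ for all but $o(n^2)$ pairs.*

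*Proof.* Let $B(i)$ be the set of players within two hops of $i$. A shortest path from $i$ to a player outside $B(i)$ passes through some $x$ with $d(i,x)=2$. By (1), each such $x$ serves at most $2c_B$ players. Hence
$$|B(i)|\ge \frac{N}{2c_B+1}. \tag{4}$$
If $d(i,x)\ge6$, every member of $B(x)$ is counted in (1). This contradicts (4) for large $n$.

Next, fix $i$ and count the pairs $(j,x)$ with $d(i,j)\ge4$ and $x\in B(j)$. By (1), each $x$ occurs at most $2c_B$ times. By (4), there are therefore at most $2c_B(2c_B+1)=o(n)$ players $j$ with $d(i,j)\ge4$.

Let $F$ consist of a BFS tree and all links at players of degree at most $2c_B+1$. For these players $d_F(i,\cdot)=d(i,\cdot)$.

Let $i$ have larger degree, and let $j\neq i$ be a non-neighbor. By (1), at most $2c_B$ neighbors of $i$ are three or more hops from $j$. So at least two neighbors of $i$ have a path of length at most two to $j$. These paths avoid $i$, and hence $d_F(i,j)\le3$. Lemma 6(c) covers the adjacent pairs. ∎

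### C. Price of Anarchy

The two lemmas yield the bound $3/2$ with all link expenses counted.

**Theorem 8.** *In the large network limit, if $c_B=o(\sqrt n)$ then $PoA\le 3/2+o(1)$. If also $c_B\to\infty$, then $PoA\to3/2$.*

*Proof.* Lemmas 6(b) and 7 give $\mathcal S\le3n^2+O(c_B^2n)+o(n^2)$. The upper bound follows from (3).

If $c_B\to\infty$, the partition in Example 5 exists for large $n$. It has $O(n/c_B)=o(n)$ hubs, and leaves of different stars are three hops apart. Its social cost is at least $(3-o(1))n^2$. ∎

For a fixed link cost the bound can be improved. Players that are far from many others hold few links, while densely linked players create redundant routes. Balancing the two effects gives the exact value.

**Theorem 9.** *Fix $c_B>1$ and put $h=\lfloor2c_B\rfloor-1$. In the large network limit,*
$$PoA\to\begin{cases}\dfrac{3+c_B}{4}, & 1<c_B<2,\\[2ex] \dfrac32-\dfrac1h+\dfrac{c_B}{2h^2}, & c_B\ge2.\end{cases}$$
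*For $2<c_B<5/2$ the limit is taken over $n$ divisible by three. For other $n$ the formula remains an asymptotic upper bound.*

*Proof.* Call two players *far* if they are at least three hops apart. In a stable network, let $\Phi$ be the number of ordered far pairs of minor players, and let $m$ be the number of links between minor players. Links at major players cost $O(|T_A|N)=o(n^2)$. By Lemma 7,
$$\mathcal S=2n^2+\Phi+2(c_B-1)m+o(n^2). \tag{5}$$

**The case $c_B<2$.** Here $c_i<2w_i$ for every player. A link between far players has value at least $2(w_i+w_j)$, which exceeds its price. So the diameter is at most two, and $\Phi=0$.

If removing a minor–minor link kept the diameter at most two, its value would be $2<2c_B$. Hence a minimal spanning subgraph of diameter two contains all $m$ of these links. Füredi [11] proved that, for large $N$, an $N$-node graph of diameter two whose diameter increases upon the removal of any link has at most $N^2/4$ links. The upper bound follows from (3) and (5).

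For the lower bound, place a balanced complete bipartite graph on $T_B$ and a clique on $T_A$. If there is a major player, join it to one side. If there is a second, join it to the other side. The diameter is two, so absent links have value $2$ or $A+1$, which is at most their price. A present link with a minor end lies in no triangle, so its value is at least $2(w_i+w_j)$. The network is stable, and $m=\lfloor n^2/4\rfloor$.

**The case $c_B\ge2$.** Note that $h\ge c_B$ and $h\ge3$. Let $u$ be a minor player and let $x$ be any player. Then
$$\text{at most } h-1 \text{ neighbors of } x \text{ are far from } u. \tag{6}$$
Indeed, if any are, the link $ux$ is absent. Stability bounds their number by $2c_B-2$ if $x$ is minor, and by $\kappa<c_B-1$ if $x$ is major.

Let $X$ be the set of minor players that are far from at least $n^{2/3}$ minor players. Put $Y=T_B\setminus X$ and $y=|Y|/n$. Then
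$$\Phi\le(1-y)^2n^2+o(n^2).$$
Summing (6) over $u$ shows that every player has $O(n^{1/3})$ neighbors in $X$. Thus $m-o(n^2)$ links lie inside $Y$, and
$$2m\le y^2n^2+o(n^2). \tag{7}$$

*Step 1: $y\ge1/h-o(1)$.* We may assume $|X|\ge n/2$. Two members of $X$ within two hops of each other lie in the closed neighborhood of some player, so there are $O(n^{5/3})$ such pairs. Choose $u\in X$ with only $O(n^{2/3})$ members of $X$ within two hops.

At most $|Y|+o(n)$ players are at distance two from $u$. By the proof of Lemma 7, only $O(1)$ are at distance four or more. Hence $|X|-o(n)$ members of $X$ are at distance exactly three, and each has a neighbor at distance two. By (6), $|X|\le(h-1)|Y|+o(n)$.

*Step 2: a second bound on $m$.* Take $F$ from Lemma 7. For $i\neq j$, let $a_{ij}$ indicate that $i$ and $j$ are adjacent. Let $b_{ij}$ indicate that they have at least two common neighbors, in which case $d_F(i,j)\le2$. Whenever $d_F(i,j)\le3$, we therefore have
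$$d_F(i,j)-d(i,j)\le1+a_{ij}-b_{ij}.$$
Sum over $i\in Y$ and $j\in T_B\setminus\{i\}$. The $a_{ij}$ sum to at most $2m$. By Lemma 15 in the appendix, applied to the links inside $Y$, the $b_{ij}$ sum to at least $2m-o(n^2)$. Since $|F|=O(n)$, Lemma 6(a) gives
$$2c_Bm\le yn^2+o(n^2). \tag{8}$$

*Step 3: optimization.* By (5), (7) and (8),
$$\mathcal S/n^2\le2+(1-y)^2+(c_B-1)\min\{y^2,\ y/c_B\}+o(1).$$
For $y\le1/c_B$ the main term equals $3-2y+c_By^2$, which is decreasing. On $[1/c_B,1]$ it is convex and equals $3-1/c_B$ at both ends. Its maximum on $[1/h,1]$ is therefore $3-2/h+c_B/h^2$, attained at $y=1/h$. Together with Step 1 and (3), this proves the upper bound.

For the lower bound, use Example 5 with $h-1$ leaves per hub. If $h$ does not divide $n$, give fewer than $h$ of the hubs $h-2$ leaves instead. This is permitted when $\lfloor 2c_B\rfloor\ge c_B+2$, that is, unless $2<c_B<5/2$. We obtain $\Phi=(1-1/h)^2n^2+o(n^2)$ and $2m=n^2/h^2+o(n^2)$. By (5), this matches the upper bound. ∎

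### D. The effect of high link costs

When $c_B$ reaches $\sqrt n$, the links of low-degree players are no longer a negligible expense. A strong core still limits the loss.

**Theorem 10.** *In the large network limit with a strong core, $PoA\le2+o(1)$. If also $\kappa c_B=o(n)$, then $PoA\le13/8+o(1)$.*

*Proof.* Let $k$ be the major player given by Lemma 4, and let $F$ be a BFS tree rooted at $k$. We may ignore the $o(n)$ players at depth three. All other pairs satisfy $d_F\le4$, so Lemma 6(b) gives the first bound.

For the second, it suffices to show that at most $n^2/4+o(n^2)$ of the remaining ordered minor pairs have $d_F(i,j)=4$. Both players of such a pair have depth two. By Lemma 6(c), we may assume that they are not adjacent. The parent $p(i)$ of $i$ is then at least three hops from $j$. Otherwise there would be a path of length at most three from $i$ to $j$ that begins with a tree link.

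Choose $M\to\infty$ with $M\kappa c_B=o(n)$. Call a player of depth two *crowded* if its parent has more than $Mc_B$ children.

Fix $j$. The link $jk$ is absent, so at most $\kappa$ neighbors of $k$ are three or more hops from $j$. Hence there are at most $\kappa Mc_B=o(n)$ uncrowded choices of $i$.

Now fix $i$. By (1), any parent has at most $2c_B$ children that are three or more hops from $p(i)$. Hence there are at most $2n/M=o(n)$ crowded choices of $j$.

In every other pair $i$ is crowded and $j$ is not. There are at most $n^2/4$ such pairs. ∎

To reach the factor two, we make almost all pairs three hops apart, with a unique route of that length. Each player then keeps many links, and each of these is barely worth its price. The difficulty is that the middle links of the routes must also be worth keeping, while no shortcut may be worth adding.

Assume $A\ge c_A+1$, and put $t=\lfloor c_B\rfloor-1$. Then $t>c_B-2\ge\kappa$. Let $q\ge4$ and $r\ge7$ be integers with
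$$10qr^2\le\kappa,\qquad q(2r+1)+3\le n/c_B. \tag{9}$$
In particular, $c_B>1960$ and $qr<c_B/70$.

*Players.* Form $q$ *districts* of minor players. A district has $2r+1$ *inner hubs*, each with $t$ *clients* of its own. The clients of a district are arranged in $r$ *cells*, each made of three *groups*. Every inner hub spreads its clients as evenly as possible over the $3r$ groups of its district.

In each group, choose $(q-1)r$ *relays*, including a client of every hub of the district. Assign to each relay a distinct cell outside the district, called its *target*. Thus every outside cell is the target of exactly one relay of the group. The other members of the group are *stubs*.

By (9), at least $3c_B$ minor players remain. Divide them evenly into as many stars of at least $\lceil c_B\rceil+1$ players as possible. There are at least two stars, so each consists of an *outer hub* and between $c_B$ and $1.6c_B$ clients. We call these clients *leaves*.

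*Links.* The network $E(q,r)$ has the following links.

1. The major players form a clique, and each is linked to every hub.
2. Each outer hub is linked to every other hub.
3. Each client is linked to its own hub.
4. Each relay is linked to all other members of its group (*group links*).
5. For cells $P,Q$ in different districts, the three relays of $P$ with target $Q$ are linked to all three relays of $Q$ with target $P$ (*cross links*).

Since $t/(3r)\ge10qr/3\ge(q+1)r+3$, the number of stubs in a group is at least
$$(2r+1)\Bigl(\frac t{3r}-1\Bigr)-(q-1)r=\frac{2t}3+\frac t{3r}-(q+1)r-1\ge\frac{2c_B}3. \tag{10}$$
A group has at most $(2r+1)(t/(3r)+1)\le0.73c_B$ members. Hence every client has degree at most $0.75c_B$.

Let $u$ be a client in a district. A stub $z$ in another district is *screened from* $u$ if no neighbor of $u$ is a client of $z$'s hub. If $u$ is a stub, all stubs in other districts are screened from it. If $u$ is a relay, it has only three neighbors outside its district. Every group of another district then contains at least
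$$\frac{2c_B}3-3\Bigl(\frac t{3r}+1\Bigr)\ge\frac{c_B}2 \tag{11}$$
stubs screened from $u$.

**Lemma 11.** *Let $z$ be screened from $u$. Every path of length at most three from $u$ to $z$ uses the unique cross link $xx'$ between their groups, where $x$ is in the group of $u$. If $u\ne x$, the path is $(u,x,x',z)$.*

*Proof.* The hub of $z$ is at least three hops from $u$. So the path enters $z$ from a relay $v$ in the group of $z$, and reaches $v$ by at most two links. Since $u$ and $v$ have different hubs, these are group links or cross links.

Two consecutive cross links return to the cell where they started. Hence exactly one cross link is used, and it joins the groups of $u$ and $z$. Both claims follow. ∎

**Proposition 12.** *If $A\ge c_A+1$ and (9) holds, then $E(q,r)$ is stable.*

*Proof.* Major players and outer hubs are within two hops of everyone. So inner hubs and leaves are within three hops of everyone. A client reaches any other client of its district through its own hub and a relay in the other's group. Clients of different districts are within three hops through the cross link between their groups. The diameter is therefore at most three, and (2) applies.

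*Absent links.* There are $q(2r+1)\le\min\{\kappa,\,0.05c_B\}$ inner hubs. By (2), the values of absent links are bounded as follows.

| Ends of the link | Upper bound on its value |
|---|---|
| major player, client | $A+1+q(2r+1)$ |
| two inner hubs | $2+2t$ |
| outer hub, client | $2+1.6c_B+0.05c_B$ |
| inner hub, client | $4+t+0.75c_B$ |
| two clients | $4+1.5c_B$ |

The first bound is at most $c_A+c_B$. The others are at most $2c_B$.

*Links at major players.* A major–major link has value at least $2A$. Removing a hub–major link moves the major player away from all clients of the hub. Its value is at least $A+1+t>c_A+c_B$.

*Links at hubs.* Removing the link between an outer hub and another hub moves each of them away from the other's clients. Its value is at least $2+c_B+t>2c_B$. Leaf links are bridges. A client that drops the link to its inner hub moves away from all outer hubs and all leaves, which together number at least $3c_B$.

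*Group links.* Let $x$ be a relay with target $Q$, and let $u$ be another member of its group. By Lemma 11, removing $ux$ increases the distance from $u$ to every stub of $Q$ screened from $u$. If $u$ is a stub, (10) gives at least $2c_B$ such stubs. If $u$ is a relay, (11) gives at least $3c_B/2$. In that case the same holds with $u$ and $x$ exchanged, so the value is at least $3c_B$.

*Cross links.* Remove $xx'$. By Lemma 11, the distance from $x$ to each screened stub in the group of $x'$ rises from two to at least four. By (11), $x$ loses at least $c_B$. The same holds for $x'$, so the value is at least $2c_B$. ∎

It remains to count what the group links cost.

**Theorem 13.** *Assume $A\ge c_A+1$. In the large network limit:*

*a) If $\kappa c_B\ge\lambda n$ for a constant $0<\lambda\le1$, then $PoA\ge 3/2+\lambda^2/2450-o(1)$.*

*b) If $\kappa c_B/n\to\infty$, then $PoA\ge2-o(1)$.*

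*Proof.* In both cases $c_B\to\infty$, because $\kappa<c_B$. So $E(q,r)$ has $o(n)$ hubs.

The clients within two hops of a given client lie among the clients of its hub, at most four groups, and at most $3qr$ further relays. They number $O(c_B)=o(n)$. The distance costs are therefore at least $(3-o(1))n^2$.

By (10) there are at least $2qrc_B$ stubs. Each has $(q-1)r$ group links of price $2c_B$, and no link joins two stubs. Proposition 12 and (3) give
$$PoA\ge\frac32+\frac12\left(\frac{2(q-1)rc_B}{n}\right)^2-o(1). \tag{12}$$

a) Take $r=7$ and $q=\lfloor\lambda n/(490c_B)\rfloor$. Then $q\to\infty$, and (9) holds for large $n$. The fraction in parentheses in (12) tends to $\lambda/35$.

b) Let $r\to\infty$ so slowly that $r=o(n/c_B)$ and $r=o(\kappa c_B/n)$. Take $q=\lfloor(n/c_B-3)/(2r+1)\rfloor$. Then $q\to\infty$, and $10qr^2\le5rn/c_B\le\kappa$ for large $n$, so (9) holds. The fraction in parentheses tends to one. ∎

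Theorem 10 shows that part (b) needs a condition on $\kappa$. When $\kappa$ is comparable to $c_B$, the threshold depends on $c_B$ alone.

**Corollary 14.** *Consider the large network limit, with either $c_A+1\le A\le c_B/2$ or $T_A=\emptyset$. Then $\limsup PoA\le3/2$ if and only if $c_B=o(\sqrt n)$. If $c_B/\sqrt n\to\infty$, then $\liminf PoA\ge2$. If moreover the core is strong, then $PoA\to2$.*

*Proof.* Theorem 8 covers $c_B=o(\sqrt n)$. Otherwise, pass to a subsequence on which $c_B^2/n$ is bounded away from zero. If $T_A=\emptyset$, set $c_A=2$ and $A=3$. In either case $\kappa\ge c_B/2$ for large $n$. Theorem 13 gives the lower bounds, and Theorem 10 gives the upper bound for a strong core. ∎

For example, take $c_A=2$, $A=3$, $c_B=n^{0.6}$ and $|T_A|=\lfloor n^{0.7}\rfloor$. Then $|T_B|\gg|T_A|\gg1$, and in our equilibrium every minor player is within two hops of every major player. Nevertheless, the price of anarchy tends to $2$.

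## IV. Conclusions

How efficient is pairwise bargaining in a large network? In the limit considered here, the answer depends on the link cost. For fixed costs, the bound $3/2$ of [8] improves to the explicit value in Theorem 9. For costs that grow more slowly than $\sqrt n$, it is exact. Under the conditions of Corollary 14 it fails for higher costs, and with a strong core the sharp bound is $2$. The additional loss in our construction comes from links that are worth their price to their two ends, although a star would give shorter routes with far fewer links.

We have not determined the exact value when $c_B$ is proportional to $\sqrt n$, nor whether the bound $13/8$ in Theorem 10 is attained. The corresponding constants under reliability requirements are also left open.

## References

[1] A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou, and S. Shenker, "On a network creation game," in *Proc. PODC*, 2003.

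[2] R. Graham, L. Hamilton, A. Levavi, and P.-S. Loh, "Anarchy is free in network creation," arXiv:1307.3113, 2013.

[3] "The price of anarchy of the sum network creation game is not constant," arXiv:2612.27395, 2026.

[4] J. Corbo and D. Parkes, "The price of selfish behavior in bilateral network formation," in *Proc. PODC*, 2005.

[5] E. D. Demaine, M. Hajiaghayi, H. Mahini, and M. Zadimoghaddam, "The price of anarchy in network creation games," *ACM Trans. Algorithms*, vol. 8, no. 2, 2012.

[6] E. D. Demaine, M. Hajiaghayi, H. Mahini, and M. Zadimoghaddam, "The price of anarchy in cooperative network creation games," arXiv:0902.1400, 2009.

[7] T. Friedrich, H. Gawendowicz, P. Lenzner, and A. Zahn, "The impact of cooperation in bilateral network creation," arXiv:2207.03798, 2022.

[8] E. A. Meirom, S. Mannor, and A. Orda, "Strategic formation of heterogeneous networks," arXiv:1604.08179, 2016.

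[9] E. A. Meirom, S. Mannor, and A. Orda, "Network formation games with heterogeneous players and the Internet structure," in *Proc. EC*, 2014.

[10] S. Albers, S. Eilts, E. Even-Dar, Y. Mansour, and L. Roditty, "On Nash equilibria for a network creation game," in *Proc. SODA*, 2006.

[11] Z. Füredi, "The maximum number of edges in a minimal graph of diameter 2," *J. Graph Theory*, vol. 16, 1992.

[12] S. Das and J. Fox, "A proof of the Murty–Simon conjecture on diameter-2-critical graphs," arXiv:2610.39032, 2026.

[13] J. Kim, W. J. Dally, S. Scott, and D. Abts, "Technology-driven, highly-scalable dragonfly topology," in *Proc. ISCA*, 2008.

[14] F. Bloch and M. O. Jackson, "Definitions of equilibrium in network formation games," *Int. J. Game Theory*, vol. 34, 2006.

[15] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, 1954.

## Appendix: Preliminaries

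A dense graph has many pairs joined by more than one two-hop route. The following estimate is a variant of a lemma of Füredi [11], which concerns pairs with at least one common neighbor.

**Lemma 15.** *In a graph with at most $n$ nodes and with $m$ links, at least $2m-4n^{3/2}$ ordered pairs of distinct nodes have two or more common neighbors.*

*Proof.* Repeatedly delete nodes of degree below $\sqrt n$. This leaves $m'\ge m-n^{3/2}$ links, and we may assume $m'>0$. Work in the remaining graph, and put $\alpha_v=\sum_{i\sim v}\deg(i)^{-1/2}$. Then
$$\sum_v \alpha_v\sqrt{\deg(v)}=\sum_{\text{links } iv}\left(\sqrt{\frac{\deg(v)}{\deg(i)}}+\sqrt{\frac{\deg(i)}{\deg(v)}}\right)\ge2m'.$$
Since $\sum_v\deg(v)=2m'$, the Cauchy–Schwarz inequality gives
$$2m'\le\sum_v \alpha_v^2=\sum_{i,j}\frac{\nu(i,j)}{\sqrt{\deg(i)\deg(j)}},$$
where $\nu(i,j)$ is the number of common neighbors of $i$ and $j$.

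Every term is at most one. The terms with $i=j$ sum to at most $n$, and those with $\nu(i,j)=1$ sum to at most $n^{3/2}$. Hence at least $2m'-n-n^{3/2}\ge2m-4n^{3/2}$ ordered pairs of distinct nodes have $\nu(i,j)\ge2$. ∎
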